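# Sharp Limits on Rational and hp Approximation for a Periodic Fractional Optimal Control Problem with Sliding Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the Fourier–Gegenbauer pseudospectral (FGPS) method for periodic fractional optimal control problems (PFOCPs) can be improved by changing its trial space. We exhibit a scalar, strictly convex PFOCP with entire data and one control constraint. For every order $\alpha\in(0,1)$ and every memory length $L>0$, we determine the rational degree needed to approximate its optimal state uniformly, with the exact leading constant. We also determine, up to constant factors, the number of parameters needed by piecewise polynomials with free knots and free degrees. In both classes, root-exponential convergence is possible if and only if $L$ is a rational multiple of the period. For almost every $L$, the best rational error of degree $n$ is $\exp\big(-(\pi+o(1))\sqrt{2\alpha n/\log n}\big)$. The cause is the truncation of the memory, which copies each corner of the control along an orbit of a circle rotation.

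## 1. Introduction

Fractional derivatives (FDs) with a sliding memory of fixed length $L$ map periodic functions to periodic functions [1, 2]. Elgindy [3] used them to formulate PFOCPs with inequality constraints, and proposed the FGPS method as an exponentially convergent solver. The error analysis in [3] concerns sufficiently smooth functions. Later work treats active control constraints, either by the same collocation scheme [4] or by adding a step that locates the switching times [5]. An active constraint usually destroys the fast convergence of Fourier expansions, so it is natural to ask how much a better trial space can recover.

For isolated algebraic singularities the answer is classical. Rational functions of degree $n$ attain the root-exponential rate $e^{-c\sqrt n}$, by results of Newman [6] and Gonchar [7]. Stahl [8] found the exact asymptotics for power functions, and recent work obtains the optimal exponent with preassigned poles; cf. [9, 10]. Piecewise polynomials with free knots and degrees, known as $hp$ approximations, also converge root-exponentially [11, 12]. For finitely many logarithmic singularities, Pushnitski and Yafaev [13] proved that the rational degrees required by the separate singular points add up, in the BMO norm.

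This paper shows that sliding memory can rule out the root-exponential rate. For the problem of Section 3, whose period is $T=2\pi$, uniform accuracy $e^{-\ell}$ in the optimal state requires

$$
(1+o(1))\,\frac{W(\ell)\,\ell^2}{\pi^2}
$$

as the rational degree, and a number of $hp$ parameters of the same order. These amounts also suffice. The factor $W(\ell)$ is an explicit harmonic sum whose length depends on how well $L/T$ is approximated by fractions. It is bounded exactly when $L/T$ is rational, and it is asymptotic to $\alpha^{-1}\log\ell$ for almost every $L$.

The mechanism is as follows. The far end of the memory window acts as a delay. A corner of the control at time $t_0$ therefore reappears in the state at each time $t_0+kL$, with exponent $1+(k+1)\alpha$. The cost of a singularity is inversely proportional to its exponent, and the sum of these costs diverges if the times are distinct modulo $T$. Such propagation is familiar for delay equations [14], and rotation numbers enter the study of analyticity of their periodic solutions [15]. When $L/T$ is irrational, the singular points are dense and may cluster arbitrarily tightly, so results for finitely many singularities do not apply. This case is the main contribution. We know of no earlier determination of these rates.

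Section 2 fixes the notation, and Section 3 states and solves the control problem. Section 4 describes the singularities of the optimal state. Section 5 proves the matching lower and upper bounds, and Section 6 converts them into convergence rates. Sections 7 and 8 give conclusions and open questions.

## 2. Preliminaries and Notations

**Asymptotic Notations.** We fix $\alpha\in(0,1)$, $L>0$ and $T=2\pi$. The letters $c,C$ denote positive constants that depend only on $\alpha$ and $L$ and may change between occurrences. We write $A\asymp B$ if $cB\le A\le CB$, and $A\sim B$ if $A/B\to1$. The target accuracy is $e^{-\ell}$, and $\ell$ is always sufficiently large.

**Fractional Differentiation.** For $x\in C^1(\mathbb R)$, the FD with sliding memory used in [3] is

$$
Dx(t)={}^{M}_{L}D^\alpha_t x(t)=\frac1{\Gamma(1-\alpha)}\int_0^L s^{-\alpha}x'(t-s)\,ds .
$$

**Approximation Classes.** $\mathcal T_n$ is the space of real trigonometric polynomials of degree at most $n$. $\mathcal R_n$ is the set of quotients $P/Q$, where $P,Q\in\mathcal T_n$ and $Q$ has no real zero. $\mathcal S_n$ is the set of real piecewise polynomials on $\mathbb R/2\pi\mathbb Z$ whose degrees $p_j$ on the pieces satisfy $\sum_j(p_j+1)\le n$. The knots are arbitrary, and continuity is not required.

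**Arithmetic Notations.** Put $\theta=L/\pi$. Let $q$ be the denominator of $\theta$ in lowest terms, with $q=\infty$ if $\theta$ is irrational. For a real number $y$, let $\|y\|$ be its distance to $\mathbb Z$. For $k\ge0$ put

$$
\beta_k=1+(k+1)\alpha,\qquad \zeta_k=e^{ikL}.
$$

The points $\pm\zeta_k$, $0\le k<q$, are distinct. Let $K=K(\ell)$ be the largest positive integer such that

$$
\|j\theta\|\ge e^{-\ell/K}\quad\text{for all }1\le j<K, \tag{2.1}
$$

and define

$$
W=W(\ell)=\sum_{k=0}^{K(\ell)-1}\frac1{\beta_k}.
$$

The pigeonhole principle gives $K\log K\le\ell$, and hence $K\le2\ell/\log\ell$. If $q<\infty$, then $K=q$ for large $\ell$. If $q=\infty$, then $K\to\infty$ and $W\sim\alpha^{-1}\log K$. The function $K$ is nondecreasing, and $\lfloor K(2\ell)/2\rfloor$ satisfies (2.1) when it is positive. Thus $K(2\ell)\le2K(\ell)+1$, and in all cases

$$
W(2\ell)\sim W(\ell). \tag{2.2}
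$$

**Hardy Space and Matrix Notations.** We identify a square-summable sequence $(f_j)_{j\ge0}$ with $f(z)=\sum f_jz^j$ in the Hardy space $H^2$. We use the bounds

$$
|f(z)|^2\le\frac{\|f\|^2}{1-|z|},\qquad \int_0^1|f(r)|^2\,dr\le\pi\|f\|^2. \tag{2.3}
$$

The second is the Fejér–Riesz inequality. A Blaschke product $B$ of degree $n$ is a product of $n$ factors $(z-a)/(1-\bar az)$ with $|a|<1$. Multiplication by $B$ is an isometry of $H^2$ onto a subspace of codimension $n$.

The singular values of a compact operator are $\lambda_0\ge\lambda_1\ge\cdots$, and their sum is the trace norm $\|\cdot\|_{\rm tr}$. We use the min–max principle and the inequality $\lambda_{m+n}(H+H')\le\lambda_m(H)+\lambda_n(H')$. We also need the theorems of Adamyan–Arov–Krein and Kronecker [16] in the following form.

> **(AAK)** Let $H$ be a compact Hankel matrix and let $n\ge0$. There is a rational function $\sum_{j\ge1}Y_jz^{-j}$ of degree at most $n$, with all poles in $|z|<1$, such that $H'=(Y_{i+j+1})_{i,j\ge0}$ has rank at most $n$ and $\|H-H'\|=\lambda_n(H)$.

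## 3. Problem Statement

We consider the PFOCP

$$
\begin{aligned}
\text{minimize}\quad &J(u)=\frac1{2\pi}\int_0^{2\pi}\Big(\tfrac12u(t)^2-x(t)\sin t\Big)dt\\
\text{subject to}\quad &Dx(t)=u(t)-x(t),\qquad u(t)\ge0\quad\text{for all }t.
\end{aligned} \tag{3.1}
$$

As in [3], the state $x$ is continuously differentiable, the control $u$ is piecewise continuous, and both are $2\pi$-periodic.

The operator $D$ multiplies the $n$th Fourier coefficient by

$$
\sigma(n)=\frac{in}{\Gamma(1-\alpha)}\int_0^Ls^{-\alpha}e^{-ins}ds .
$$

Since $s^{-\alpha}$ is positive and decreasing, $\operatorname{Re}\sigma(n)\ge0$. Deforming $[0,L]$ into the vertical half-lines above its endpoints gives, for $n\ge1$,

$$
\sigma(-n)=(-in)^\alpha-e^{inL}h(n),\qquad
h(z)=\frac1{\Gamma(1-\alpha)}\int_0^\infty\Big(L+\frac{iv}z\Big)^{-\alpha}e^{-v}dv. \tag{3.2}
$$

The function $h$ is analytic for $\operatorname{Re}z>0$. In that half-plane,

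$$
h(z)=\kappa+O(1/|z|)\quad(|z|\ge1),\qquad \kappa=\frac{L^{-\alpha}}{\Gamma(1-\alpha)}. \tag{3.3}
$$

Indeed, for $v\le L|z|/2$ the power in (3.2) is $L^{-\alpha}+O(v/|z|)$. The other values of $v$ contribute $O(|z|e^{-L|z|/2})$, because $|L+iv/z|\ge\big|L-v/|z|\big|$ and $\alpha<1$.

**Theorem 3.1.** *Write $1/(1+\sigma(1))=\varrho e^{i\tau}$ with $\varrho>0$. Problem (3.1) has the unique solution*

$$
u^*(t)=\varrho\max\{\sin(t-\tau),0\},\qquad x^*(t)=\varrho X(t-\tau),
$$

*where $X$ is the unique periodic $C^1$ solution of $DX+X=\max\{\sin t,0\}$.*

*Proof.* Since $1+\sigma(n)\neq0$, the control determines the state. Comparing first Fourier coefficients shows that every feasible pair satisfies

$$
J(u)=\frac1{2\pi}\int_0^{2\pi}\Big(\tfrac12u^2-\varrho\,u\sin(t-\tau)\Big)dt .
$$

The unique pointwise minimizer over $u\ge0$ is $u^*$. It remains to check that its state is $C^1$. The coefficients $X_n=\frac1{2\pi}\int_0^{2\pi}X(t)e^{int}dt$ must be

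$$
X_n=\frac{1+(-1)^n}{2\pi(1-n^2)\big(1+(-in)^\alpha-e^{inL}h(n)\big)},\qquad n\ge2. \tag{3.4}
$$

They are $O(n^{-2-\alpha})$, so the Fourier series defines a $C^1$ function. Both sides of the equation for $X$ are then continuous and have the same Fourier coefficients. ∎

Let $N_{\rm rat}(\ell)$ be the least $n$ for which some member of $\mathcal R_n$ approximates $X$ uniformly within $e^{-\ell}$. Define $N_{hp}(\ell)$ in the same way using $\mathcal S_n$. The classes are invariant under translation and scalar multiplication. By (2.2), all asymptotic statements below therefore hold equally for $x^*$.

## 4. The Singularities of the Optimal State

We first represent $X$ by a measure carried mainly by the radii that end at the points $\pm\zeta_k$. Put

$$
\gamma_k=\frac{\kappa^k\,e^{i\pi(\beta_k+1)/2}}{2\pi\,\Gamma(\beta_k+1)} .
$$

Then $|\gamma_k|\le C$ and $\big|\log|\gamma_k|\big|\le C\beta_k\log(k+2)$.

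**Theorem 4.1.** *There are constants $C_0\ge1$, $c_0>0$ and $r_0<1$, a finite complex measure $\mu_*$ on $|z|=r_0$, and functions $\phi_k$, $0\le k<q$, with the following properties. With $\bar s=1/(2C_0)$, the measure $\mu$ defined by*

$$
\int F\,d\mu=\int F\,d\mu_*+\sum_{0\le k<q}\sum_\pm\int_0^{\bar s}F(\pm\zeta_ke^{-s})\,\phi_k(s)\,ds \tag{4.1}
$$

*satisfies $\int z^nd\mu=X_n$ for all $n\ge0$. Moreover,*

$$
|\phi_k(s)|\le(C_0s)^{\beta_k}\qquad(0<s\le\bar s), \tag{4.2}
$$

*and, with $y_k=c_0(k+1)^{-2/\alpha}\le\bar s$,*

$$
\Big|\frac{\phi_k(s)}{\gamma_ks^{\beta_k}}-1\Big|\le C(k+1)^2s^\alpha\le\frac12\qquad(0<s\le y_k). \tag{4.3}
$$

*Proof.* Choose $R_0\ge2$ so that $|h(z)|\le\frac12|1+(-iz)^\alpha|$ for $\operatorname{Re}z\ge R_0$. For $n\ge R_0$, expansion of (3.4) in a geometric series gives

$$
X_n=\sum_{k\ge0}\sum_\pm(\pm\zeta_k)^na_k(n),\qquad
a_k(z)=\frac{h(z)^k}{2\pi(1-z^2)(1+(-iz)^\alpha)^{k+1}} .
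$$

By (3.3), for $\operatorname{Re}z\ge R_0$ we have

$$
a_k(z)=\Gamma(\beta_k+1)\gamma_k\,z^{-1-\beta_k}\,b_0(z)b_1(z)^k,
$$

where $b_0$ and $b_1$ do not depend on $k$ and equal $1+O(|z|^{-\alpha})$. In particular, $|a_k(z)|\le C^{k+1}|z|^{-1-\beta_k}$. Laplace inversion gives $a_k(n)=\int_0^\infty e^{-ns}\phi_k(s)ds$ for $n>R_0$, where

$$
\phi_k(s)=\frac1{2\pi i}\int_{\operatorname{Re}z=\xi}e^{sz}a_k(z)\,dz\qquad\text{for any }\xi\ge R_0 .
$$

For $\beta\ge1$ we have $\int_{\mathbb R}|\xi+iy|^{-1-\beta}dy\le\pi\xi^{-\beta}$. Hence $|\phi_k(s)|\le e^{\xi s}(C_1/\xi)^{\beta_k}$ for a constant $C_1$. We make three choices of $\xi$.

First, $\xi=R:=\max\{R_0,2C_1\}$ gives $\sum_k|\phi_k(s)|\le Ce^{Rs}$ for all $s>0$. Second, $\xi=1/s$ gives $|\phi_k(s)|\le e(C_1s)^{\beta_k}$ for $s\le1/R$, which implies (4.2) when $C_0$ is large. Third, suppose that $s\le1/R$ and $(k+1)s^\alpha\le1$, and take $\xi=\beta_k/s$. On this line, $|b_0b_1^k-1|\le C(k+1)s^\alpha$. Stirling's formula then gives

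$$
|\phi_k(s)-\gamma_ks^{\beta_k}|\le C(k+1)s^\alpha\,\Gamma(\beta_k+1)|\gamma_k|\Big(\frac{es}{\beta_k}\Big)^{\beta_k}\le C(k+1)^2|\gamma_k|s^{\beta_k+\alpha}.
$$

This implies (4.3) when $c_0$ is small.

If $q<\infty$, the pair $\{\pm\zeta_k\}$ depends only on $k$ modulo $q$. We then replace $\phi_k$ by $\sum_{j\ge0}\phi_{k+jq}$ for $k<q$. The added terms are $O(s^{\beta_k+\alpha})$ for $s\le1/R$, so (4.2) and (4.3) persist after a change of constants.

Finally, truncating all Laplace integrals at $\bar s$ leaves a remainder $\Delta_n=O(e^{-n\bar s})$ in $X_n$. Choose $r_0\in(e^{-\bar s},1)$. The measure $d\mu_*=\sum_{m\ge0}\Delta_mz^{-m}\,dz/(2\pi iz)$ on $|z|=r_0$ has the moments $\Delta_n$. ∎

We call the two radial terms with index $k$ in (4.1) the *rays of index $k$*, and we call $s$ the *depth*. By (4.2),

$$
\int_0^d\frac{|\phi_k(s)|}{1-e^{-s}}\,ds\le2(C_0d)^{\beta_k}\qquad(0<d\le\bar s). \tag{4.4}
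$$

For a measure $\nu$ on the disk, write $[\nu]=\int(1-|z|)^{-1}d|\nu|$. Then $[\mu]<\infty$, and

$$
X(t)=X_0+2\operatorname{Re}\int\frac{z\,d\mu(z)}{e^{it}-z},\qquad
\frac1{2\pi}\int_0^{2\pi}X(t)F(e^{it})\,dt=\int F\,d\mu \tag{4.5}
$$

for every $F$ analytic on the closed disk.

The next theorem shows that, at accuracy $e^{-\ell}$, enough of the singularities behave as isolated ones. Define

$$
(K_1,\delta)=\begin{cases}(q,\ 1/\ell),&q<\infty,\\[2pt] \big(\lfloor K/\log K\rfloor,\ e^{-6\ell/(\alpha K)}\big),&q=\infty.\end{cases}
$$

In both cases, $\sum_{k<K_1}1/\beta_k\sim W$.

**Theorem 4.2.** *The following statements hold uniformly for $k<K_1$.*

*(i) We have $\delta\le\min\{1/\ell,y_k\}$, $\ \beta_k\log(1/\delta)=o(\ell)$, and $\log|\gamma_k|=o(\ell)$.*

*(ii) The points $\pm\zeta_j$, $j<K$, are at mutual distance at least $4\delta$.*

*(iii) Let $\zeta=\pm\zeta_k$. Remove from $\mu$ the part of depth less than $\delta$ on the ray ending at $\zeta$. The remainder can be written as $\mu'+\mu''$, where $\mu'$ is supported in $|z-\zeta|\ge\delta/2$, $\ [\mu']\le C$, and $[\mu'']\le Ce^{-\ell}$.*

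*Proof.* For $q<\infty$ these statements are immediate, with $\mu''=0$. Let $q=\infty$. Since $\ell/K\ge\frac12\log\ell$, we have $\delta\le\ell^{-3/\alpha}\le y_k$. Also,

$$
\beta_k\log(k+2)\le\beta_k\log(1/\delta)\le C\ell/\log K=o(\ell).
$$

This proves (i). By (2.1), the distances in (ii) are at least $2e^{-\ell/K}\ge4\delta$.

Let $\mu''$ consist of the parts of depth less than $\delta$ on all rays of index $j\ge K$. By (4.4), $[\mu'']\le C(C_0\delta)^{\alpha K}\le Ce^{-\ell}$. Every remaining point either has modulus at most $e^{-\delta}$ or lies on another ray of index less than $K$. In both cases its distance from $\zeta$ is at least $\delta/2$. ∎

For the upper bounds we must also control the rays that are not isolated. A *box of level $i\ge0$* is a set of the form

$$
\{re^{it}:\ 2^{-i-1}<1-r\le2^{-i},\ t\in I\},
$$

where $I$ is a dyadic subinterval of $[0,2\pi)$ of length $2\pi2^{-i}$. Put $d_k=\bar s\,e^{-\ell/\beta_k}$. By (4.4), the parts of depth less than $d_k$ on the rays of index $k$, taken over any set of indices, form a measure $\nu$ with

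$$
[\nu]\le4e^{-\ell}\sum_k2^{-\beta_k}\le Ce^{-\ell}. \tag{4.6}
$$

Let $Z_k(d)=\{\pm\zeta_ke^{-s}:s\ge d\}$, and define

$$
E_1=\{|z|\le r_0\}\cup\bigcup_{k<K}Z_k(y_k)\cup\bigcup_{K\le k<q}Z_k(d_k),\qquad E_2=\bigcup_{k<K}Z_k(d_k).
$$

**Theorem 4.3.** *The set $E_1$ meets $o(\ell W)$ boxes, and $E_2$ meets $O(\ell W)$ boxes.*

*Proof.* The set $Z_k(d)$ meets at most two boxes of each level, and $O(1+\log(1/d))$ boxes in total. Thus $E_2$ meets $O(K+\ell W)=O(\ell W)$ boxes. If $q<\infty$, then $E_1$ meets $O(1)$ boxes.

Let $q=\infty$. Then $W\to\infty$, so a bound $O(\ell)$ for $E_1$ suffices. The indices $k<K$ contribute $O(K\log K)=O(\ell)$ boxes. A box of level $i$ can meet $Z_k(d_k)$ only if $i\log2\le\ell/\beta_k+C$. Apart from a bounded number of initial levels, the indices that remain to be counted at level $i$ therefore satisfy

$$
K\le k\le C\ell/i .
$$

Put $i_1=\ell/((K+1)\log2)$. There are $O(\ell/K)$ relevant levels with $i>i_1$, and each involves $O(K)$ indices. They contribute $O(\ell)$ boxes.

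For $i\le i_1$ we use the maximality of $K$. It provides an integer $1\le m\le K$ with $\|m\theta\|<2^{-i_1}$. Group the indices by their residues modulo $m$. The points $\pm\zeta_k$ with $k\le C\ell$ then lie in $2m$ arcs of total length at most $C\ell2^{-i_1}$. Their radii meet at most $4K+C\ell2^{i-i_1}$ boxes of level $i$. The sum over $i\le i_1$ is $O(\ell)$. ∎

## 5. Error and Convergence Analysis

We begin with the lower bound for rational functions. The last step of the proof uses Newman's logarithmic integral [6].

**Theorem 5.1.** *For every $\alpha\in(0,1)$ and $L>0$,*

$$
N_{\rm rat}(\ell)\ge(1-o(1))\,W(\ell)\,\ell^2/\pi^2 .
$$

*Proof.* Let $r=P/Q\in\mathcal R_n$ satisfy $\|X-r\|_\infty\le e^{-\ell}$. By the argument principle, the polynomial $z^nQ$ in $z=e^{it}$ has exactly $n$ zeros in the disk. Let $B$ be the Blaschke product with these zeros. Then $rB$ is analytic on the closed disk. If $G$ is analytic there and $G(0)=0$, then (4.5) gives

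$$
\Big|\int BG\,d\mu\Big|\le\frac{e^{-\ell}}{2\pi}\int_0^{2\pi}|G(e^{it})|\,dt. \tag{5.1}
$$

Fix $k<K_1$ and $\zeta=\pm\zeta_k$, and write $\beta=\beta_k$. After a rotation we may assume that $\zeta=1$. Take

$$
G(z)=\frac{z\,\overline{B(\bar z)}}{1+e^{-\ell}-z}\left(\frac{\delta^2}{1+\delta^2-z}\right)^{\lceil\ell\rceil}.
$$

The right side of (5.1) is at most $C\ell e^{-\ell}$. Throughout the disk, $|G(z)|\le1/(1-|z|)$. For $|z-1|\ge\delta/2$ we have $|G(z)|\le(2/\delta)(2\delta)^{\lceil\ell\rceil}\le e^{-\ell}$. Hence the measures $\mu'$ and $\mu''$ of Theorem 4.2 contribute $O(e^{-\ell})$ to the left side.

On the ray ending at $1$, the product $BG$ is nonnegative. It is at least $c|B(e^{-s})|^2/s$ for $e^{-\ell}\le s\le\delta^3$, because $\lceil\ell\rceil\delta\le2$. By (4.3), $\operatorname{Re}(\phi_k(s)/\gamma_k)\ge s^\beta/2$ for $s\le\delta$. Therefore

$$
\int_{e^{-\ell/\beta}}^{\delta^3}|B(e^{-s})|^2s^\beta\,\frac{ds}s\le\frac{C\ell e^{-\ell}}{|\gamma_k|}=e^{-\ell+o(\ell)} .
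$$

With respect to $ds/s$, this interval has length $U=(1-o(1))\ell/\beta\ge1$. The mean of $\beta\log(1/s)$ over it is $\ell/2+o(\ell)$. Jensen's inequality gives

$$
\frac2U\int_{e^{-\ell/\beta}}^{\delta^3}\log\frac1{|B(e^{-s})|}\,\frac{ds}s\ge\frac\ell2-o(\ell).
$$

Undoing the rotation, we obtain, uniformly for $k<K_1$,

$$
I_\zeta:=\int_0^{\delta^3}\log\frac1{|B(\zeta e^{-s})|}\,\frac{ds}s\ge(1-o(1))\frac{\ell^2}{4\beta_k}. \tag{5.2}
$$

We now bound the contribution of one zero $a$ of $B$ to $I_\zeta$. Put $w=\tanh(s/2)$ and $w_a=(\zeta-a)/(\zeta+a)$. At $\zeta e^{-s}$, the corresponding Blaschke factor has modulus

$$
\frac{|w-w_a|}{|w+\bar w_a|}\ge\frac{\big|w-|w_a|\big|}{w+|w_a|}.
$$

On the range of integration, $ds/s\le(1+\delta)\,dw/w$. Since

$$
\int_0^\infty\log\frac{w+1}{|w-1|}\,\frac{dw}w=\frac{\pi^2}2, \tag{5.3}
$$

the contribution is at most $(1+\delta)\pi^2/2$. If $|a-\zeta|\ge\delta$, then $|w_a|\ge\delta/2$, and the contribution is at most $C\delta^2$.

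By Theorem 4.2(ii), the zero $a$ is within $\delta$ of at most one of the $2K_1$ points $\zeta$. Also, $K_1\delta^2\le1/\ell$. Thus $\sum_\zeta I_\zeta\le(\pi^2/2+o(1))n$. On the other hand, (5.2) gives $\sum_\zeta I_\zeta\ge(1-o(1))W\ell^2/2$. ∎

The constant in Theorem 5.1 is exact. Three ingredients of the next proof have known antecedents: tapered clustering of poles [9], a singular value comparison for sectorial matrices [17], and the passage from Hankel singular values to uniform errors [18]. We prove the versions we need, since they must be uniform in $k$.

**Theorem 5.2.** *For every $\alpha\in(0,1)$ and $L>0$,*

$$
N_{\rm rat}(\ell)\sim W(\ell)\,\ell^2/\pi^2 .
$$

*Proof.* For a measure $\nu$ with $[\nu]<\infty$, let $H_\nu=(\int z^{i+j+1}d\nu)_{i,j\ge0}$. This is a trace class operator with bilinear form $\int zfg\,d\nu$ on $H^2$. By (2.3), its norm is at most $[\nu]$. Write

$$
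\mu=\sum_{k<K}\sum_\pm\nu_{k,\pm}+\mu_1+\mu_2 .
$$

Here $\nu_{k,\pm}$ is the part of depth less than $y_k$ on the ray ending at $\pm\zeta_k$. The measure $\mu_2$ consists of the parts of depth less than $d_k$ on the rays of index $k\ge K$. The remainder $\mu_1$ is carried by $E_1$. Fix $\eta>0$.

*Step 1: the measures $\mu_1$ and $\mu_2$.* By (4.6), $\|H_{\mu_2}\|\le Ce^{-\ell}$. A Blaschke factor with its zero in a box is bounded on that box by an absolute constant less than $1$. Place $O(\ell)$ zeros in each box that meets $E_1$. By Theorem 4.3, this gives a Blaschke product $B$ of degree $n_1=o(W\ell^2)$ with $|B|\le e^{-\ell}$ on $E_1$. Restricting $H_{\mu_1}$ to $BH^2$ shows that $\lambda_{n_1}(H_{\mu_1})\le Ce^{-\ell}$.

*Step 2: reduction to a positive operator.* Fix $k<K$ and put $\beta=\beta_k$. Up to diagonal unitary factors, $H_{\nu_{k,\pm}}$ equals $\gamma_kS$, where

$$
\langle Sf,g\rangle=\int_0^{y_k}f(e^{-s})\overline{g(e^{-s})}\,\frac{\phi_k(s)}{\gamma_k}\,e^{-s}ds .
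$$

Let $V$ be the positive operator obtained by replacing $\phi_k/\gamma_k$ with $s^\beta$, and put $\|f\|_V^2=\langle Vf,f\rangle$. By (4.3),

$$
|\langle Sf,f\rangle|\ge\tfrac12\|f\|_V^2,\qquad|\langle Sf,g\rangle|\le\tfrac32\|f\|_V\|g\|_V .
$$

Let $M$ be the span of the first $n$ eigenvectors of $V$. The condition $Sf\perp M$ defines a subspace of codimension at most $n$. For $f$ in this subspace, we may replace $g$ by its projection onto $M^\perp$. This gives

$$
|\langle Sf,g\rangle|\le\tfrac32\|f\|_V\,\lambda_n(V)^{1/2}\|g\| .
$$

Taking $g=f$ yields $\|f\|_V\le3\lambda_n(V)^{1/2}\|f\|$. Hence $\lambda_n(S)\le\frac92\lambda_n(V)$. By (2.3), every Blaschke product $B$ of degree $n$ therefore satisfies

$$
\lambda_n(H_{\nu_{k,\pm}})\le C\sup_{0<s\le1}s^\beta|B(e^{-s})|^2. \tag{5.4}
$$

*Step 3: the choice of zeros.* By (5.3), the function $\log\coth(|v|/2)$ has integral $\pi^2/2$ over $\mathbb R$. Choose $A=A(\eta)$ so large that

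$$
g_A(v)=\min\{A,\log\coth(|v|/2)\}\,\mathbf 1_{[-A,A]}(v)
$$

has integral $I_A\ge\pi^2/(2+2\eta)$. On $[-A,\infty)$ define the density $\varpi(v)=\max\{\ell-\beta v,0\}/(2I_A)$. Let $v_j$ be the first point at which $\int_{-A}^v\varpi$ reaches the positive integer $j$. Since $\beta\le C\ell$, the number of these points is at most

$$
\frac{(\ell+\beta A)^2}{4\beta I_A}\le(1+\eta)\frac{\ell^2}{2\pi^2\beta}+C_\eta\ell .
$$

Let $B$ have the zeros $e^{-s_j}$, where $s_j=e^{-v_j}$. At the point $e^{-s}$ with $s=e^{-v}$, its $j$th factor has modulus

$$
\frac{\sinh(|s-s_j|/2)}{\sinh((s+s_j)/2)}\le\frac{|s-s_j|}{s+s_j}=\tanh\frac{|v-v_j|}2 .
$$

The counting function of the $v_j$ differs from $\int_{-A}^v\varpi$ by at most $1$. The function $g_A$ is even and has total variation $2A$. For $v\ge0$ it follows that

$$
\log\frac1{|B(e^{-s})|}\ge\sum_jg_A(v-v_j)\ge\int g_A(v-v')\varpi(v')\,dv'-2A\ge\frac{\ell-\beta v}2-2A .
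$$

Thus the right side of (5.4) is at most $C_\eta e^{-\ell}$.

*Step 4: the uniform error.* Put $H=H_\mu=(X_{i+j+1})$ and $N(\ell)=\lceil(1+2\eta)W\ell^2/\pi^2\rceil$. Add the estimates above and use $K\ell=o(W\ell^2)$. For all large $\ell$, this gives

$$
\lambda_{N(\ell)}(H)\le C_\eta\ell e^{-\ell}.
$$

We have $N(\ell)\le\ell^3$. Applying the last bound at $\ell,\ell+1,\dots$ therefore gives $\sum_{j\ge N(\ell)}\lambda_j(H)\le C_\eta\ell^4e^{-\ell}$.

Let $H'=(Y_{i+j+1})$ be given by (AAK) with $n=N(\ell)$. Then

$$
\|H-H'\|_{\rm tr}\le2n\lambda_n(H)+\sum_{j\ge n}\lambda_j(H)\le C_\eta\ell^4e^{-\ell}.
$$

Each difference $X_j-Y_j$, $j\ge1$, occurs on the main diagonal or the first superdiagonal of $H-H'$. Hence $\sum_{j\ge1}|X_j-Y_j|\le2\|H-H'\|_{\rm tr}$. The function $X_0+2\operatorname{Re}\sum_{j\ge1}Y_je^{-ijt}$ belongs to $\mathcal R_n$ and differs from $X$ by at most $C_\eta\ell^4e^{-\ell}$.

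Consequently $N_{\rm rat}(\ell)\le N(\ell+5\log\ell)$. Since $\eta$ is arbitrary, (2.2) and Theorem 5.1 complete the proof. ∎

Piecewise polynomials need a separate lower bound, because a knot may be placed exactly at a singular point. The proof compares the degree of each piece with its logarithmic length, as in the analysis of $x^\beta$ in [11].

**Theorem 5.3.** *For every $\alpha\in(0,1)$ and $L>0$, we have $N_{hp}(\ell)\ge cW(\ell)\ell^2$.*

*Proof.* Suppose that a member of $\mathcal S_N$ approximates $X$ within $e^{-\ell}$. We may assume that $N\le\ell^3$. Put $K_2=q$ if $q<\infty$, and $K_2=\lfloor K^{1/4}\rfloor$ otherwise. Then $K_2\le K_1$.

Call an index $k<K_2$ *good* if $|\sin\pi\beta_k|\ge\frac12\sin\pi\alpha$. The index $0$ is good. So is at least one of any two consecutive indices, since $\sin\pi\alpha\le|\sin\pi\beta_k|+|\sin\pi\beta_{k+1}|$. Therefore

$$
\sum_{k\text{ good}}\frac1{\beta_k}\ge cW. \tag{5.5}
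$$

To each good $k$ attach the interval

$$
\Omega_k=kL+\big[e^{-\ell/(4\beta_k)},\,e^{-\ell/(8\beta_k)}\big].
$$

By Theorem 4.2, these intervals are disjoint modulo $2\pi$.

*Step 1: a test functional.* Suppose that the approximant is a polynomial of degree $p$ on $kL+(a,b)\subset\Omega_k$. Put $\beta=\beta_k$ and $m=\max\{p+1,\lceil2\beta\rceil+2\}$. Then $\beta\le C\ell^{1/4}$ and $m\le\ell^3$. Let $T_m$ be the Chebyshev polynomial, let $\xi(w)=(2w-a-b)/(b-a)$, and define

$$
\Lambda f=\frac1\pi\int_a^b\frac{f(v)\,T_m(\xi(v))}{\sqrt{(v-a)(b-v)}}\,dv .
$$

This functional has norm at most $1$ and annihilates polynomials of degree less than $m$. Hence

$$
|\Lambda X(kL+\cdot)|\le e^{-\ell}. \tag{5.6}
$$

For $w\notin[a,b]$, the Chebyshev expansion of the Cauchy kernel gives

$$
\Psi(w):=\Lambda\frac1{w-\cdot}=\frac{\Phi(w)^{-m}}{\sqrt{(w-a)(w-b)}},\qquad\Phi=\xi+\sqrt{\xi^2-1},\quad|\Phi|>1.
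$$

Put $\omega=\log(b/a)$ and $\rho=|\Phi(0)|=\coth(\omega/4)$. We have $\rho\le4b/(b-a)$ and $|\Phi|\ge|\xi|$. Thus

$$
|\Psi(w)|\le\frac2{|w|}\,\rho^{-m}\Big(\frac{4b}{|w|}\Big)^m\qquad(|w|\ge2b). \tag{5.7}
$$

The level curves of $|\Phi|$ are ellipses with foci $a$ and $b$, so $|\Phi(is)|\ge\rho$ and $|\Psi(is)|\le\rho^{-m}/s$ for $s>0$. Together with (5.7), this gives

$$
\int_0^\infty s^{\beta+\alpha}|\Psi(is)|\,ds\le C\rho^{-m}(4b)^{\beta+\alpha}. \tag{5.8}
$$

*Step 2: its value on $X$.* By (4.5) and Theorem 4.2(iii), for $a\le v\le b$,

$$
X(kL+v)=2\operatorname{Re}\int_0^\delta\frac{i\,\phi_k(s)}{is-v}\,ds+\operatorname{Re}F(v)+O(e^{-\ell}),
$$

where $F$ is analytic and bounded by $C/\delta$ on $|v|\le\delta/8$. Here we used that $1/(e^w-1)-1/w$ is analytic near $w=0$.

Cauchy's formula on $|w|=\delta/8$ and (5.7) give

$$
|\Lambda F|\le\frac C\delta\,\rho^{-m}\Big(\frac{32b}\delta\Big)^m\le\rho^{-m}b^{\beta+1}.
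$$

The second inequality holds because $\log(1/\delta)=o(\log(1/b))$ and $m\ge2\beta+2$.

Apply $\Lambda$ to the integral term, replace $\phi_k$ by $\gamma_ks^\beta$, and extend the integration to infinity. By (4.3) and (5.8), the resulting error is at most

$$
C(k+1)^2\delta^{-\alpha}|\gamma_k|\,\rho^{-m}(4b)^{\beta+\alpha}.
$$

In the main term, rotate the positive imaginary axis onto the negative real axis. Since $\gamma_k=|\gamma_k|e^{i\pi(\beta+1)/2}$, we obtain

$$
2\operatorname{Re}\Big(\gamma_k\int_0^\infty is^\beta\Psi(is)\,ds\Big)=2|\gamma_k|\sin(\pi\beta)\int_0^\infty y^\beta\Psi(-y)\,dy .
$$

The function $\Psi(-y)$ is real and has constant sign. Moreover,

$$
\frac d{dy}\log|\Phi(-y)|=\frac1{\sqrt{(y+a)(y+b)}}\le\frac1{\sqrt{yb}} .
$$

Hence $|\Psi(-y)|\ge c\rho^{-m}/b$ for $0\le y\le b/m^2$. Since $k$ is good, the main term has modulus at least $c|\gamma_k|\rho^{-m}b^\beta m^{-2\beta-3}$.

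The logarithms of $m^{2\beta+3}$, $|\gamma_k|$, $4^\beta$, $k+1$ and $\delta$ are all $o(\ell/\beta)$, whereas $b^\alpha\le e^{-\alpha\ell/(8\beta)}$. The main term therefore dominates both errors that contain $\rho^{-m}$. From (5.6) we obtain $\rho^{-m}b^\beta\le e^{-\ell+o(\ell)}$. Since $b^\beta\ge e^{-\ell/4}$,

$$
m\log\coth(\omega/4)\ge\ell/2. \tag{5.9}
$$

*Step 3: counting parameters.* The function $\omega\log\coth(\omega/4)$ is bounded on $(0,\infty)$. If $m=p+1$, then (5.9) gives

$$
p+1\ge c\,\ell\,\omega. \tag{5.10}
$$

Otherwise $m\le C\ell^{1/4}$, and (5.9) forces $\omega\le1/\ell$. So (5.10) holds in this case too.

No piece can contain a whole interval $\Omega_k$. Indeed, we would then have $\omega=\ell/(8\beta)\ge c\ell^{3/4}$, which contradicts (5.9) and $m\le\ell^3$. Each piece thus meets $\bigcup_k\Omega_k$ in at most two intervals. Summing (5.10) over these intervals and using (5.5) gives

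$$
2N\ge c\ell\sum_{k\text{ good}}\frac{\ell}{8\beta_k}\ge cW\ell^2. \qquad ∎
$$

A dyadically graded mesh attains this order.

**Theorem 5.4.** *For every $\alpha\in(0,1)$ and $L>0$, we have $N_{hp}(\ell)\asymp W(\ell)\ell^2$.*

*Proof.* For every $k$, remove from $\mu$ the parts of depth less than $d_k$ on the rays of index $k$. Call the result $\tilde\mu$. By (4.5) and (4.6), this changes $X$ by at most $Ce^{-\ell}$. The measure $\tilde\mu$ is carried by $E=E_1\cup E_2$, which is star-shaped about $0$ and meets $O(\ell W)$ boxes.

Starting from $[0,2\pi)$, bisect an interval $I$ with midpoint $t_I$ whenever $\operatorname{dist}(e^{it_I},E)<4|I|$. Suppose that $I$ is bisected and $|I|\le1$. Since $E$ is star-shaped, it contains a point $z$ with

$$
|I|\le1-|z|\le4|I|,\qquad|z-e^{it_I}|\le5|I|.
$$

Assign $I$ to the box containing $z$. Each box receives $O(1)$ intervals, so the process ends with $O(\ell W)$ intervals.

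On a final interval, $4|I|\le\operatorname{dist}(e^{it_I},E)\le1$. For complex $t$ with $|t-t_I|\le|I|$ and for $z\in E$, it follows that

$$
|e^{it}-z|\ge\tfrac12|e^{it_I}-z|\ge\tfrac12(1-|z|).
$$

Thus $\int z(e^{it}-z)^{-1}d\tilde\mu$ is analytic and bounded by $2[\mu]$ on that disk. Its Taylor polynomial of degree $O(\ell)$ has error at most $e^{-\ell}$ on $I$.

We have reached accuracy $Ce^{-\ell}$ with $O(W\ell^2)$ parameters. The result follows from (2.2) and Theorem 5.3. ∎

## 6. Consequences for the FGPS Method

Let $e_n^{\rm trig}$, $e_n^{\rm rat}$ and $e_n^{hp}$ be the uniform distances from the optimal state $x^*$ of Problem (3.1) to $\mathcal T_n$, $\mathcal R_n$ and $\mathcal S_n$. We call $\theta$ *Diophantine* if there are $c,\nu>0$ such that $\|j\theta\|\ge cj^{-\nu}$ for all $j\ge1$. Almost every real number is Diophantine.

**Theorem 6.1.** *Let $\alpha\in(0,1)$ and $L>0$. Then $e_n^{\rm trig}\asymp n^{-1-\alpha}$, and the following statements hold.*

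*(i) If $L/\pi$ is rational with denominator $q$, then*

$$
\log\frac1{e_n^{\rm rat}}\sim\pi\sqrt n\,\Big(\sum_{k=1}^q\frac1{1+k\alpha}\Big)^{-1/2},\qquad\log\frac1{e_n^{hp}}\asymp\sqrt n .
$$

*(ii) If $L/\pi$ is irrational, then $\log(1/e_n^{\rm rat})$ and $\log(1/e_n^{hp})$ are both $o(\sqrt n)$. Moreover,*

$$
\liminf_{n\to\infty}\sqrt{\frac{\log n}n}\;\log\frac1{e_n^{\rm rat}}=\pi\sqrt{2\alpha}.
$$

*(iii) If $L/\pi$ is Diophantine, then*

$$
\log\frac1{e_n^{\rm rat}}\sim\pi\sqrt{\frac{2\alpha n}{\log n}},\qquad\log\frac1{e_n^{hp}}\asymp\sqrt{\frac n{\log n}} .
$$

*Proof.* By (3.4), $X_j=0$ for odd $j\ge3$, and $j^{2+\alpha}X_j$ has a nonzero limit along even $j$. Truncation of the Fourier series gives $e_n^{\rm trig}\le Cn^{-1-\alpha}$. For the reverse bound, consider the modulated Fejér kernel

$$
\sum_{|j|\le n}\Big(1-\frac{|j|}{n+1}\Big)e^{i(2n+1+j)t}.
$$

It has mean modulus $1$ and is orthogonal to $\mathcal T_n$. The mean of its product with $X$ has modulus at least $cn^{-1-\alpha}$.

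Now put $\ell_n=\log(\varrho/e_n^{\rm rat})$. Then $N_{\rm rat}(\ell_n-1)\le n<N_{\rm rat}(\ell_n+1)$. Theorem 5.2 and (2.2) give

$$
\pi^2n\sim W(\ell_n)\,\ell_n^2,\qquad\log n\sim2\log\ell_n. \tag{6.1}
$$

For the $hp$ errors, Theorem 5.4 gives the same relations with $\asymp$ in the first. Statement (i) follows because $K=q$ eventually. The first assertion of (ii) follows because $W\to\infty$.

For irrational $\theta$, the bound $K\le\ell$ gives $W\le(1+o(1))\alpha^{-1}\log\ell$. By (6.1), the lower limit in (ii) is at least $\pi\sqrt{2\alpha}$. Conversely, let $Q$ run through the large denominators of the continued fraction convergents of $\theta$. Then $\|j\theta\|>1/(2Q)$ for $1\le j<Q$. At $\ell=Q\log(2Q)$ we therefore have $K\ge Q$ and $W\sim\alpha^{-1}\log\ell$. For $n=N_{\rm rat}(\ell)-1$, this gives $\ell_n\le\ell\sim\pi\sqrt{2\alpha n/\log n}$. This proves (ii).

If $\theta$ is Diophantine with exponent $\nu$, then $\lfloor\ell/((\nu+1)\log\ell)\rfloor$ satisfies (2.1) for large $\ell$. Hence $W\sim\alpha^{-1}\log\ell$, and (iii) follows from (6.1). ∎

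We record three consequences.

(i) With $N$ collocation nodes, the FGPS method returns a trigonometric polynomial of degree $N/2$. Its uniform state error on Problem (3.1) is therefore at least $cN^{-1-\alpha}$, however accurately the FD is evaluated and the discrete problem is solved. Theorem 6.1 bounds in the same way every method that returns a rational or piecewise polynomial state. This includes adaptive methods that know the junction times exactly.

(ii) The differentiation tests in [3] include the values $L=30$ and $T=2\pi$. Since $\pi$ has finite irrationality measure [19], the number $30/\pi$ is Diophantine. Theorem 6.1(iii) thus applies to Problem (3.1) with these values.

(iii) The loss comes from truncating the memory. Suppose that $D$ is replaced by the Weyl derivative, which has infinite memory and symbol $(in)^\alpha$. Then $h=0$, only the rays of index $0$ remain, and the proofs apply with $q=1$. They give $\log(1/e_n^{\rm rat})\sim\pi\sqrt{(1+\alpha)n}$. A finite memory attains this asymptotic rate exactly when $L$ is an integer multiple of $T/2$.

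## 7. Conclusion

Entire data, linear dynamics, strict convexity and an optimal control with only two corners per period do not guarantee root-exponential approximation of the optimal state of a PFOCP. For Problem (3.1), the rational degree needed for uniform accuracy $e^{-\ell}$ is asymptotic to $W(\ell)\ell^2/\pi^2$, and the optimal $hp$ complexity has the same order. The factor $W(\ell)$ is unbounded whenever the memory length and the period are incommensurate. Hence no method that returns rational or piecewise polynomial states can converge root-exponentially in the uniform norm on every problem of the class introduced in [3].

## 8. Future Work

Theorem 5.4 does not determine the leading constant for $hp$ approximation. Our bounds also do not cover the error in the optimal cost, or trial spaces enriched with the singular functions themselves. A further question is whether the factor $W(\ell)$ governs nonlinear problems such as the chemostat model of [5].
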